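\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\risk}{\mathcal{E}_\sigma}
\newcommand{\riskW}{\mathcal{E}^{\mathrm{W}}_\sigma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\roman*)}

\title{Geometric Limits of Weakly Convex\\ Ridge Regularizers for Optimal Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weakly convex ridge regularizers guarantee a convex denoising energy through a simple certificate: the filterbank has norm at most one and each profile is $1$-weakly convex. We ask what this certificate costs when the filters and profiles are otherwise unrestricted. For signals on a closed analytic $k$-dimensional manifold in $\R^d$, we study whether the small-noise Bayes risk $k\sigma^2$ can be attained. It always can on curves. On a surface in $\R^3$, it can if and only if the surface is tight, that is, has minimal total absolute curvature. For generic manifolds that meet the interior of their convex hull, it can if $k$ is below a threshold $(1+o(1))\log d/\log(27/4)$, and it cannot if $k$ is above. In comparison, non-expansive denoisers never attain this risk, while weakly convex ridge sums without the certificate always do.
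\end{abstract}

\section{Introduction}
Variational image reconstruction combines a data-fidelity term with a regularizer $R\colon\R^d\to\R$. A learned $R$ is often trained as a Gaussian denoiser: given a noisy image $y$, the estimate
\begin{equation}\label{eq:denoise}
D(y)\in\argmin_{x\in\R^d}\frac12\|x-y\|^2+R(x)
\end{equation}
should be close to the clean one. The objective in \eqref{eq:denoise} is convex precisely when $R$ is $1$-weakly convex, meaning that $R+\frac12\|\cdot\|^2$ is convex. This requirement alone costs nothing in mean-square error, because the posterior mean is of the form \eqref{eq:denoise} for an extended-valued $R$ of this kind \cite{Gri11}.

\subsection{Certified Weak Convexity}
In practice, weak convexity has to be verified. Goujon, Neumayer, and Unser \cite{GNU24} achieve this with weakly convex ridge regularizers (WCRRs)
\begin{equation}\label{eq:wcrr}
R(x)=\sum_j\psi_j(w_j^Tx),\qquad \|W\|\le1,\qquad \text{each $\psi_j\in C^1(\R)$ is $1$-weakly convex},
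\end{equation}
where the sum is finite and $W$ has the rows $w_j^T$. We call the two constraints the \emph{certificate}. The resulting denoiser outperforms convex regularizers and BM3D. Its performance saturates at about $60$ filters, some $0.3$ to $0.5$\,dB below that of the deep, uncertified proximal denoiser of \cite{HLP22}. This raises the question that we study here. For which signals can the certified model \eqref{eq:wcrr} denoise optimally, if it may use any number of filters and any profiles?

\subsection{Known Results on Expressivity}
\paragraph{Sums of Convex Ridges}
Learnable splines can approximate every sum of convex ridges \cite{GNBDU23}, but such sums do not approximate every convex function. The homogeneous ones are support functions of zonoids \cite{Bol69}, which also govern shallow neural networks \cite{Bac17}. Universal architectures for norms are given in \cite{UD25}, and they motivate the multivariate potentials of \cite{DU25}. The latter work also reports gains of up to $0.3$\,dB when the weak-convexity constraint of WCRRs is dropped. These results do not tell us on which priors the lack of universality matters.

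\paragraph{Limits of Variational Estimators}
Gaps to the Bayes risk have been established for convex penalties in high-dimensional regression \cite{CM22,TYR26}, and for regularizers that are shared between two noise levels \cite{Liu26}. Our regularizers are non-convex and may depend on the noise level. For signals on a manifold and small noise, the optimal denoiser acts as a projection onto the tangent space, a benchmark that is used for deep networks in \cite{KGSM24}. Projection onto the convex hull of the manifold is analyzed in \cite{FGLMN26}. We are not aware of an earlier geometric characterization for the class \eqref{eq:wcrr}.

\paragraph{Manifolds and Slabs}
Our analysis depends on how much of a manifold fits into a thin slab. Related estimates determine the largest codimension that is compatible with optimal Fourier decay, which is $O(\log k)$ \cite{Den26}. We need a weaker estimate, but in codimensions that are exponential in $k$. One ingredient is a nonconcentration inequality of Gressman \cite{Gre19,Gre22}.

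\subsection{Outline and Main Contributions}
In Section~\ref{sec:setting}, we introduce the setting. A $k$-dimensional manifold $M\subset\R^d$ is called \emph{efficient} if WCRRs attain the Bayes risk $(k+o(1))\sigma^2$ as the noise level $\sigma$ tends to zero. Our contributions are the following.
\begin{itemize}
\item \textbf{Curves, surfaces, and hypersurfaces:} In Section~\ref{sec:geometry}, we classify the efficient ones (Theorem~\ref{thm:low}). All curves are efficient, and so are all surfaces when $d\ge4$. A surface in $\R^3$ is efficient if and only if it is tight. For $d\ge4$, a hypersurface is efficient if and only if it is convex.
\item \textbf{Generic manifolds:} In Section~\ref{sec:generic}, we prove that efficiency sets in at the ambient dimension $d=(27/4)^{k+O(k^{2/3})}$ (Theorem~\ref{thm:generic}). Above it, a generic manifold is efficient. Below it, a generic manifold is efficient if and only if it lies in the boundary of its convex hull.
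\end{itemize}
The negative results apply in particular to the convolutional architecture of \cite{GNU24}, with any number of channels. The positive ones use the full class \eqref{eq:wcrr}. Section~\ref{sec:conclusion} lists what remains open.

\section{Certified Regularizers and Optimal Denoising}\label{sec:setting}
Throughout, $M\subset\R^d$ is a compact connected real-analytic submanifold without boundary, of dimension $1\le k<d$. The orthogonal projector onto its tangent space $T_x$ is $\Pi_x$. A point of $M$ is \emph{hidden} if it lies in the interior, taken in $\R^d$, of the convex hull of $M$. We write $|A|$ for Lebesgue measure, and $c,C$ for positive constants that may change from line to line.

The signal $X$ has a law $\mu$ with a continuous positive density on $M$. We observe $Y=X+\sigma Z$, where $Z\sim\mathcal N(0,I)$ is independent of $X$, and set $\risk(D)=\E\|D(Y)-X\|^2$. This risk is minimized by the posterior mean $D^\star_\sigma$. A \emph{WCRR denoiser} is a measurable $D$ that satisfies \eqref{eq:denoise} for almost every $y$, with $R$ as in \eqref{eq:wcrr}. The infimum of $\risk$ over all WCRR denoisers is denoted by $\riskW$. The choice $R=0$ shows that $\riskW\le d\sigma^2$.

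\begin{definition}
The manifold $M$ is
\begin{enumerate}
\item \emph{efficient} if $\lim_{\sigma\to0}\riskW/\sigma^2=k$ for every such $\mu$;
\item \emph{deficient} if $\liminf_{\sigma\to0}\riskW/\sigma^2>k$ for every such $\mu$.
\end{enumerate}
\end{definition}
The benchmark $k$ comes from a standard Laplace approximation.

\begin{lemma}\label{lm:bayes}
If $\risk(D_\sigma)=O(\sigma^2)$ along a sequence $\sigma\to0$, then
\begin{equation}
\risk(D_\sigma)=k\sigma^2+\E\|D_\sigma(Y)-X-\sigma\Pi_XZ\|^2+o(\sigma^2).
\end{equation}
\end{lemma}
\begin{proof}
Fix $x\in M$ and $z\in\R^d$. Let $\mu_\sigma$ be $\sigma^{-k}$ times the law of $(X-x)/\sigma$. These measures converge vaguely to a positive multiple of Lebesgue measure on $T_x$, and they give mass at most $Ct^k$ to balls of radius $t$. Hence,
\[
\frac{D^\star_\sigma(x+\sigma z)-x}{\sigma}=\frac{\int u\,e^{-\|z-u\|^2/2}\dd\mu_\sigma(u)}{\int e^{-\|z-u\|^2/2}\dd\mu_\sigma(u)}\longrightarrow\Pi_xz .
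\]
The variable $(D_\sigma^\star(Y)-X)/\sigma=Z-\E(Z\mid Y)$ is bounded in $L^4$, so it converges to $\Pi_XZ$ in $L^2$. The claim follows from $\risk(D)=\risk(D^\star_\sigma)+\E\|D(Y)-D^\star_\sigma(Y)\|^2$.
\end{proof}

It is conjectured in \cite{GNU24} that WCRRs owe their gain to the fact that they need not be non-expansive. Together with our positive results, Proposition~\ref{pr:nonexp} confirms this in the manifold model.

\begin{proposition}\label{pr:nonexp}
Any non-expansive maps $D_\sigma$ satisfy $\liminf_{\sigma\to0}\risk(D_\sigma)/\sigma^2>k$.
\end{proposition}
\begin{proof}
Otherwise, $D_\sigma(Y)=X+\sigma\Pi_XZ+o(\sigma)$ in $L^2$ along a sequence. Take an independent copy $(X',Z')$. The nonnegative variable $(\|Y-Y'\|^2-\|D_\sigma(Y)-D_\sigma(Y')\|^2)/(2\sigma)$ converges in probability to
\[
(X-X')^T\bigl((I-\Pi_X)Z-(I-\Pi_{X'})Z'\bigr).
\]
Given $(X,X')$, this limit is a centered Gaussian. Being nonnegative, it vanishes, so that $X'\in X+T_X$ almost surely. Then $M$ lies in a $k$-plane, which is impossible for a closed $k$-manifold.
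\end{proof}

Next, we translate the certificate. Let $\cZ$ be the closure, under locally uniform convergence, of the finite sums of convex ridges $\phi(w^Tx)$. This convex cone contains the convex quadratics and is stable under integration against nonnegative weights. It also contains
\begin{equation}\label{eq:sqrt}
\sqrt{\delta^2+\|G(x)\|^2}=\sqrt{\pi/2}\;\E|\delta\gamma_0+\gamma^TG(x)|
\end{equation}
for every affine map $G$, where $(\gamma_0,\gamma)$ is standard Gaussian.

If $\Phi=R+\frac12\|\cdot\|^2$ is strongly convex, then \eqref{eq:denoise} reads $D=\nabla\Phi^*$, where $\Phi^*$ is the convex conjugate. Suppose that finite $c$-strongly convex functions $\Phi_n$ converge locally uniformly to $\Phi$. Then the $(1/c)$-Lipschitz maps $\nabla\Phi_n^*$ converge pointwise to $\nabla\Phi^*$, and dominated convergence gives
\begin{equation}\label{eq:cont}
\risk(\nabla\Phi_n^*)\to\risk(\nabla\Phi^*).
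\end{equation}

\begin{lemma}\label{lm:cone}
The following statements hold.
\begin{enumerate}
\item For $R$ as in \eqref{eq:wcrr}, $R+\frac12\|\cdot\|^2$ is a finite sum of convex $C^1$ ridges.
\item If $\Phi=\frac c2\|\cdot\|^2+\Psi$ with $\Psi\in\cZ$ and $0<c<1$, then $\riskW\le\risk(\nabla\Phi^*)$.
\item If $S$ is smooth and supported in a fixed ball, then $\frac\kappa2\|\cdot\|^2-S\in\cZ$ for all $\kappa\ge C\|S\|_{C^{d+3}}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For i), add $t^2/2$ to each profile and diagonalize $I-W^TW\succeq0$.

For ii), by \eqref{eq:cont} and smoothing, we may assume that $\Psi(x)=\sum_j\phi_j(w_j^Tx)$ with finitely many convex $\phi_j\in C^1(\R)$. Take the filters $\sqrt{1-c}\,e_i$, $i=1,\dots,d$, with the profile $-t^2/2$, and the filters $\epsilon w_j$ with the profiles $\phi_j(t/\epsilon)$. They represent $\Phi-\frac12\|\cdot\|^2$, and $\|W\|\le1$ for small $\epsilon$.

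For iii), write $S(x)=\int\cos(\xi^Tx+\vartheta(\xi))a(\xi)\dd\xi$ with $a\ge0$ by Fourier inversion, as in \cite{Bar93}. Each function $\frac12\|\xi\|^2\|x\|^2-\cos(\xi^Tx+\vartheta)$ belongs to $\cZ$, and $\int\|\xi\|^2a(\xi)\dd\xi\le C\|S\|_{C^{d+3}}$.
\end{proof}

Signals that leave one direction unused are exceptional, since the denoiser can use that direction as a slack variable. The underlying formula for a maximum is familiar from \cite{RU00}.

\begin{proposition}\label{pr:slack}
If $M$ lies in an affine hyperplane, then $\riskW=\risk(D^\star_\sigma)$ for every $\sigma>0$.
\end{proposition}
\begin{proof}
After a rigid motion, we write $x=(x',x_d)$ and assume that $M\subset\{x_d=0\}$. Then $D^\star_\sigma(y)=(\nabla g(y'),0)$, where $g$ is convex with a bounded Hessian, namely, the posterior covariance divided by $\sigma^2$. For $\eta>0$, the function $(g+\frac\eta2\|\cdot\|^2)^*$ is finite and $c$-strongly convex for some $c\in(0,1)$. It yields the denoiser $\nabla g+\eta\,\mathrm{Id}$. By \eqref{eq:cont}, the Bayes risk is therefore approached by energies $\frac c2\|x'\|^2+\max_i\ell_i(x')$ on $\R^{d-1}$, with finitely many affine $\ell_i$. Fix such an energy, call its denoiser $D'$, and put
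\[
\Phi_\epsilon(x)=\frac c2\|x\|^2+\frac{x_d}\epsilon+2\sum_i\Bigl(\ell_i(x')-\frac{x_d}\epsilon\Bigr)_+ .
\]
In the variables $(x',\zeta)=(x',x_d/\epsilon)$, the convex functions $\Phi_\epsilon(x)-y^Tx$ converge locally uniformly as $\epsilon\to0$ to
\[
\frac c2\|x'\|^2-y'^Tx'+\zeta+2\sum_i(\ell_i(x')-\zeta)_+ .
\]
Its unique minimizer is given by $\zeta=\max_i\ell_i(x')$ and $x'=D'(y')$. Hence, the $(1/c)$-Lipschitz maps $\nabla\Phi_\epsilon^*$ converge pointwise to $(D',0)$, and their risks converge. Lemma~\ref{lm:cone}\,ii) concludes the proof.
\end{proof}

\begin{remark}\label{rk:uncertified}
Without the certificate, $1$-weakly convex ridge sums approach the Bayes risk for every $M$ and $\sigma$. As above, it suffices to approximate $\frac c2\|\cdot\|^2+\Psi$ with $\Psi$ finite and convex. Smooth $\Psi$, add a small quadratic, and approximate the result by a polynomial in $C^2$ on the ball of radius $3r$. For large $n$, the addition of $(\|x\|/2r)^{2n}$ makes this polynomial globally convex, with a negligible change on the ball of radius $r$. Finally, every polynomial is a finite sum of ridges. Any deficiency is thus caused by the certificate.
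\end{remark}

\section{Geometric Conditions for Optimal Denoising}\label{sec:geometry}
By Lemma~\ref{lm:bayes}, a good energy is steep across $M$ but leaves the points of $M$ almost in place. A convex ridge adds curvature along an entire hyperplane. This helps where the hyperplane is tangent to $M$, and it creates a bias where the hyperplane crosses $M$. In this section, we compare the two effects.

\subsection{An Obstruction at Hidden Points}
\begin{proposition}\label{pr:obstruction}
Let $p$ be a hidden point, $U$ a neighborhood of $p$ in $M$, and $e\colon U\to\R^d$ a continuous map with $e(p)\notin T_p$. Assume that
\begin{equation}\label{eq:slab}
\int_U|w^Te(x)|\,\one\{|w^Tx-b|\le\delta\}\dd\mu(x)\le C\delta
\end{equation}
for all unit vectors $w$, all $b\in\R$, and all $\delta>0$. Then $M$ is deficient.
\end{proposition}
\begin{proof}
Choose $p_1,\dots,p_L\in M$ whose convex hull contains a closed ball $B(p,4r)$. Shrink $U$ so that $U\subset B(p,r)$ and so that $\|e(x)\|\le C$ and $\|(I-\Pi_x)e(x)\|\ge c$ on $U$. Let $\sigma$ be small and let $D$ be a WCRR denoiser with $\risk(D)\le d\sigma^2$. No constant below depends on $D$ or $\sigma$.

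By Lemma~\ref{lm:cone}\,i), we have $y=\nabla\Phi(D(y))$ almost everywhere, where $\Phi(x)=\sum_j\phi_j(w_j^Tx)$ with unit vectors $w_j$ and convex $\phi_j$. We encode its curvature by the nonnegative measure $\nu=\sum_j\delta_{w_j}\otimes\mathrm d\phi_j'$ on pairs $(w,b)$.

First, we bound the mass of the hyperplanes near $p$. By Markov's inequality, there exist $y_i,u_i\in B(p_i,r)$ with $y_i=\nabla\Phi(u_i)$. They satisfy
\[
(y_i-y_l)^T(u_i-u_l)=\int|w^T(u_i-u_l)|\,\one\{b\text{ lies between }w^Tu_i\text{ and }w^Tu_l\}\dd\nu .
\]
For every unit $w$, there are $i,l$ with $w^T(u_i-p)\ge3r$ and $w^T(u_l-p)\le-3r$. Summation over $i,l$ thus gives
\begin{equation}\label{eq:mass}
\nu\{(w,b):|w^Tp-b|\le2r\}\le C .
\end{equation}

Next, we define for $x\in U$
\[
\Lambda(x)=\frac1\sigma\int|w^Te(x)|\,\one\{|w^Tx-b|\le2\sigma\}\dd\nu(w,b).
\]
For $2\sigma\le r$, \eqref{eq:slab} and \eqref{eq:mass} imply that $\int_U\Lambda\dd\mu\le C$. Hence, $\Lambda\le C_1$ on a set $U'$ with $\mu(U')\ge\mu(U)/2$. Moreover, it holds that
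\begin{equation}\label{eq:osc}
|e(x)^T(\nabla\Phi(u)-\nabla\Phi(u'))|\le\sigma\Lambda(x)\qquad\text{for }u,u'\in B(x,2\sigma).
\end{equation}
For $x\in U'$, consider the two sets $\{z:\|\Pi_xz\|\le1,\ \pm e(x)^Tz>C_1\}$. Both have Gaussian measure at least $c$. By \eqref{eq:osc}, on at least one of them, $D(x+\sigma z)\notin B(x,2\sigma)$ almost everywhere. There, $\|D(x+\sigma z)-x-\sigma\Pi_xz\|\ge\sigma$. It follows that $\E\|D(Y)-X-\sigma\Pi_XZ\|^2\ge c\sigma^2$, and Lemma~\ref{lm:bayes} applies.
\end{proof}

\subsection{Design of Optimal Regularizers}
Conversely, the bias can be removed within the certificate whenever it is uniformly smooth along $M$.

\begin{definition}
A point $p\in M$ is \emph{pinnable} if there are a neighborhood $U$ of $p$ in $M$ and functions $\Psi_\delta\in\cZ\cap C^\infty(\R^d)$, $0<\delta\le1$, such that
\begin{enumerate}[label=(P\arabic*),leftmargin=14mm]
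\item the restrictions of $\nabla\Psi_\delta$ to $M$ are bounded in $C^r(M,\R^d)$ for every $r$;
\item $e^T\nabla^2\Psi_\delta(x)e\to\infty$ as $\delta\to0$, uniformly over $x\in U$ and unit vectors $e\perp T_x$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{pr:pin}
If almost every point of $M$ is pinnable, then $M$ is efficient.
\end{proposition}
\begin{proof}
Let $M'$ be a compact set of pinnable points. By adding finitely many families, we obtain (P1) together with (P2) on $M'$. By subtracting constants, we also make $\Psi_\delta$ uniformly bounded on $M$. Let $\pi$ be the nearest-point projection on a tubular neighborhood of $M$, and let $\chi$ be a smooth cutoff that is supported there and equals one near $M$. The functions
\[
S_\delta(x)=\chi(x)\bigl(\Psi_\delta(\pi x)+\nabla\Psi_\delta(\pi x)^T(x-\pi x)\bigr)
\]
are bounded in $C^{d+3}$, and $\nabla S_\delta=\nabla\Psi_\delta$ on $M$. By Lemma~\ref{lm:cone}\,iii), there is $\eta>0$, independent of $\delta$, with $\frac14\|\cdot\|^2-\eta S_\delta\in\cZ$. Set
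\[
R_\delta=\eta(\Psi_\delta-S_\delta),\qquad\Phi_\delta=\tfrac12\|\cdot\|^2+R_\delta\in\tfrac14\|\cdot\|^2+\cZ .
\]
The denoiser $\nabla\Phi_\delta^*$ is smooth, $2$-Lipschitz, and fixes $M$ pointwise. Lemma~\ref{lm:cone}\,ii) and dominated convergence give
\[
\limsup_{\sigma\to0}\riskW/\sigma^2\le\E\operatorname{tr}\bigl((I+\nabla^2R_\delta(X))^{-2}\bigr).
\]
Since $\nabla R_\delta=0$ on $M$, the symmetric matrix $\nabla^2R_\delta(x)$ vanishes on $T_x$. For $x\in M'$, its other $d-k$ eigenvalues tend to infinity as $\delta\to0$. The left-hand side is therefore at most $k+4d\,\mu(M\setminus M')$, which can be made arbitrarily close to $k$. Lemma~\ref{lm:bayes} gives the matching lower bound.
\end{proof}

For $w\perp T_p$, let $\mathrm{II}_w$ denote the Hessian at $p$ of the function $x\mapsto w^Tx$ on $M$, which is the second fundamental form in the direction $w$. We call $p$ \emph{regularly exposed} if it is the unique maximizer on $M$ of such a function and $\mathrm{II}_w$ is negative definite.

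\begin{lemma}\label{lm:morse}
A point $p$ is pinnable in each of the following cases:
\begin{enumerate}
\item $p$ is regularly exposed;
\item $k=1$ and $\mathrm{II}_w\ne0$ for some $w\perp T_p$;
\item $k=2$ and $\det\mathrm{II}_w<0$ for some $w\perp T_p$.
\end{enumerate}
\end{lemma}
\begin{proof}
We average over tangent hyperplanes. Let $F$ be a chart with $F(0)=p$. Let $w(s,n)$ be the normal vector at $F(s)$ with coordinates $n\in\R^{d-k}$ in a smooth orthonormal frame, and let $w(0,n_0)$ be the normal from the assumption. Put
\[
f(x,s,n)=w(s,n)^T(x-F(s)).
\]
The function $s\mapsto f(F(u),s,n)$ has the critical value $0$ at $s=u$, with the Hessian $\mathrm{II}_{w(u,n)}$. By the Morse lemma with parameters, there are neighborhoods $O$ of $0$ and $O'$ of $n_0$ and a change of variables $s\mapsto v$ on $O$, smooth in $(u,n)\in O\times O'$, such that $f=Q(v)$. Here, $Q$ is a fixed nondegenerate quadratic form, and $v=0$ corresponds to $s=u$.

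After shrinking $O$ and $O'$, the map $(s,n)\mapsto w(s,n)$ is a diffeomorphism onto an open subset of $\R^d$, because $\mathrm{II}_w$ is nondegenerate. In case i), we can also assume that $F(s)$ is the unique maximizer of $w(s,n)^Tx$ on $M$.

Choose $a\ge0$ in $C_c^\infty(O\times O')$ with $a=1$ near $(0,n_0)$. Choose a smooth convex $h$ that vanishes on $(-\infty,-2]$, has a bounded derivative, and satisfies $h''=1$ on $[-1,1]$. With $c_\delta=\delta^{-k/2}$ in case i) and $c_\delta=1$ otherwise, we define
\begin{equation}
\Psi_\delta(x)=c_\delta\,\delta\iint a(s,n)\,h\bigl(f(x,s,n)/\delta\bigr)\dd s\dd n\in\cZ .
\end{equation}

We first verify (P1). For $u\in O$, it holds that
\[
\nabla\Psi_\delta(F(u))=c_\delta\iint A(u,v,n)\,h'(Q(v)/\delta)\dd v\dd n ,
\]
where $A$ is smooth and compactly supported in $(v,n)$. Derivatives in $u$ fall only on $A$. They are bounded, locally uniformly in $u$, since in case i) the integrand is supported in $\|v\|\le C\sqrt\delta$.

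Now let $x\in M$ be such that $x\ne F(s)$ on the support of $a$. In case i), $f(x,\cdot,\cdot)<0$ on this support, so that $\Psi_\delta$ vanishes on a fixed neighborhood of $x$ for small $\delta$. In the other cases, the differential of $f$ in $(s,n)$ equals $(x-F(s))^T\mathrm dw$, which is nonzero. After a partition of unity, we can take $f$ as one of the integration variables, with a smooth dependence on $x$. Again, all derivatives in $x$ fall on the amplitude. By compactness of $M$, this proves (P1).

For (P2), let $u$ be close to $0$ and let $e$ be a unit normal at $F(u)$. The integral of $(w^Te)^2$ over $n$ in a small ball around $n_0$ is bounded below for $v=0$, and hence for $\|v\|\le c$. Consequently,
\[
e^T\nabla^2\Psi_\delta(F(u))e\ge c\,c_\delta\,\delta^{-1}\bigl|\{v:\|v\|\le c,\ |Q(v)|\le\delta\}\bigr| .
\]
In the three cases, this is of order $\delta^{-1}$, $\delta^{-1/2}$, and $\log(1/\delta)$, respectively.
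\end{proof}

\subsection{Curves, Surfaces, and Hypersurfaces}
A closed surface in $\R^3$ is \emph{tight} if its total absolute curvature attains the Chern--Lashof lower bound $2\pi(4-\chi(M))$, where $\chi(M)$ is the Euler characteristic. Equivalently, no point of positive Gaussian curvature is hidden \cite{CR85}. We only use the second description.

\begin{theorem}\label{thm:low}
The following classification holds.
\begin{enumerate}
\item Every curve is efficient. For $d\ge4$, so is every surface.
\item A surface in $\R^3$ is efficient if it is tight, and deficient otherwise.
\item For $d\ge4$, a hypersurface is efficient if it bounds a convex body, and deficient otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
At a point of $M$ that is farthest from the origin, some $\mathrm{II}_w$ is definite. By analyticity, the second fundamental form of a curve is therefore nonzero almost everywhere, and that of a hypersurface is nondegenerate almost everywhere. For curves, we conclude with Lemma~\ref{lm:morse} and Proposition~\ref{pr:pin}.

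Let $k=2$ and $d\ge4$. The linear map $w\mapsto\mathrm{II}_w$ has rank at least two almost everywhere, or rank at most one everywhere. In the first case, its range contains a nonzero traceless form, and Lemma~\ref{lm:morse}\,iii) applies. In the second case, a chart $F$ near a farthest point satisfies $\partial_i\partial_jF\equiv h_{ij}n$ modulo the tangent space, with a unit normal field $n$ and an invertible matrix $(h_{ij})$. Modulo $L=\operatorname{span}(\partial_1F,\partial_2F,n)$, the symmetry of third derivatives gives $h_{i1}\partial_2n\equiv h_{i2}\partial_1n$ for $i=1,2$. Thus, $\partial_1n,\partial_2n\in L$, and $L$ is constant. By analyticity, $M$ lies in an affine $3$-space, and Proposition~\ref{pr:slack} completes the proof of i).

Now let $M$ be a hypersurface with $k\ge2$. Suppose that the second fundamental form at a hidden point $p$ is definite on some $2$-plane. We verify \eqref{eq:slab}, with $e$ constant and equal to the unit normal at $p$. Take a chart $F$ on a small cube whose first two coordinate directions span that plane at $p$. If the unit vector $w$ is not close to $\pm e$, then one partial derivative of $w^TF$ is bounded away from zero on the cube, and \eqref{eq:slab} is immediate. Otherwise, up to sign, $g=w^TF$ is uniformly strongly convex on every $(s_1,s_2)$-slice. In polar coordinates around its minimizer on the slice, we have $\partial_\rho g\ge c\rho$. Along each ray, $\int\one\{|g-b|\le\delta\}\rho\dd\rho\le2\delta/c$, which gives \eqref{eq:slab}. By Proposition~\ref{pr:obstruction}, $M$ is deficient.

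This covers the surfaces that are not tight. It also covers non-convex hypersurfaces with $k\ge3$: their hidden points form a nonempty open set, and a nondegenerate form in at least three variables is definite on some $2$-plane.

Finally, consider the points that are not hidden and whose second fundamental form is nondegenerate. Each is a nondegenerate maximizer of $w^Tx$ for a unit normal $w$. The maximizer is unique for almost every $w$, since the support function of $M$ is differentiable almost everywhere. As the Gauss map is a local diffeomorphism at these points, almost all of them are regularly exposed. They have full measure on a convex hypersurface. On a tight surface, almost every other point has negative curvature. In both cases, Lemma~\ref{lm:morse} and Proposition~\ref{pr:pin} give efficiency.
\end{proof}

\begin{remark}
A round torus of revolution is efficient, although its whole inner part is hidden. In contrast, every non-convex analytic sphere in $\R^3$ is deficient, since tight spheres are convex \cite{CR85}.
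\end{remark}

\section{Extension to Generic Manifolds}\label{sec:generic}
For images, the relevant regime is $k\ll d$. Fix a manifold $M_0\subset\R^d$ as in Section~\ref{sec:setting}, with $k\ge2$, and let $\mathcal P$ be the space of polynomials on $\R^d$ of degree at most $2k$. The maps $P\in\mathcal P^d$ that embed $M_0$ form an open set $\mathcal O$ that contains the identity. A statement holds for \emph{generic} $M$ if it holds for $M=P(M_0)$ for Lebesgue-almost every $P\in\mathcal O$.

\paragraph{Tools from Tame Geometry}
We call a set \emph{definable} if it is definable in the o-minimal structure $\R_{\mathrm{an}}$. This includes every set that is described by quantifiers, polynomial inequalities, and analytic functions restricted to compact boxes. We use three known facts.
\begin{enumerate}[label=(T\arabic*),leftmargin=14mm]
\item In a definable family of subsets of $\R$, the number of connected components is bounded. Definable sets are Borel and have boundaries of measure zero \cite{DM96}.
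\item For a definable family $A_{\lambda,y}\subset[0,1]^j$ with $y\in\R$, the volume $|A_{\lambda,y}|$ is definable in the o-minimal structure $\R_{\mathrm{an},\exp}$ \cite{CLR00}. Hence \cite{DM96}, for each $\lambda$, at most $C$ points cut $\R$ into open intervals on which $y\mapsto|A_{\lambda,y}|$ is monotone, with $C$ independent of $\lambda$.
\item (Yomdin--Gromov lemma \cite{Bur08}.) A semialgebraic set $\Gamma\subset[-1,1]^n$ of dimension $r$ is covered by at most $C$ maps $(0,1)^r\to\Gamma$ of $C^N$-norm at most $C$. The constant depends only on $n$, $N$, and the number and degrees of the polynomials that describe $\Gamma$.
\end{enumerate}

\subsection{Efficiency in Large Ambient Dimension}
When $d$ is large, there are hyperplanes with a very degenerate contact. We call $p\in M$ \emph{free} if, for each $q\in M\setminus\{p\}$, an affine function can be found with any prescribed $(2k-1)$-jet along $M$ at $p$ and any prescribed value at $q$.

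\begin{lemma}\label{lm:free}
Every free point is pinnable.
\end{lemma}
\begin{proof}
Let $N=2k-1$ and let $F$ be a chart with $F(0)=p$. Let $\mathcal T_s$ map an affine function $\ell$ to the Taylor polynomial of degree $N$ of $v\mapsto\ell(F(s+v))$. For small $s$, this map is onto. It has a right inverse and a kernel basis that are smooth in $s$.

Fix a nonzero linear form $\lambda$ on $\R^k$. Let $G(s,x)=B(s)x+b(s)$ be the vector that lists the kernel basis and the images, under the right inverse, of
\[
\lambda(v)^2v^\alpha\quad(|\alpha|\le N-2)\qquad\text{and}\qquad v^\alpha\quad(|\alpha|=N).
\]
The Taylor polynomial of degree $N$ of $g(s,v)=G(s,F(s+v))$ in $v$ does not depend on $s$. Thus, there is $r>0$ such that, for $\|s\|,\|v\|\le3r$ and every multi-index $\gamma\ne0$,
\begin{equation}\label{eq:model}
\|g(s,v)\|\asymp\lambda(v)^2+\|v\|^N,\qquad\|\partial_s^\gamma g(s,v)\|\le C_\gamma\|v\|^{N+1}\le C'_\gamma\|g(s,v)\| .
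\end{equation}
Since $p$ is free, $G(0,x)\ne0$ on $M\setminus\{p\}$. Choose a smooth $a\ge0$, equal to one near $0$, whose support in $\{\|s\|<r\}$ is so small that $\|G(s,x)\|\ge c$ there for all $x\in M\setminus F(\{\|u\|<r\})$. By \eqref{eq:sqrt}, the function
\begin{equation}
\Psi_\delta(x)=\int a(s)\sqrt{\delta^2+\|G(s,x)\|^2}\dd s
\end{equation}
belongs to $\cZ$.

It suffices to verify (P1) at $x=F(u)$ with $\|u\|<2r$. There,
\[
\nabla\Psi_\delta(F(u))=\int a(u-v)B(u-v)^T\frac{g(u-v,v)}{\sqrt{\delta^2+\|g(u-v,v)\|^2}}\dd v .
\]
The $j$th derivative of $y\mapsto y/\sqrt{\delta^2+\|y\|^2}$ is $O(\|y\|^{-j})$, uniformly in $\delta$. By \eqref{eq:model} and the chain rule, each $u$-derivative of the integrand is uniformly bounded. This proves (P1).

For $\|y\|\le\delta$, the Hessian of $\sqrt{\delta^2+\|y\|^2}$ is at least $cI/\delta$. By \eqref{eq:model}, we have $\|g\|\le\delta$ whenever $|\lambda(v)|\le c\delta^{1/2}$ and $\|v\|\le c\delta^{1/N}$. This set has volume of order $\delta^{1/2+(k-1)/N}=\delta^{1-1/(2N)}$. For $u$ near $0$ and unit $e$, we infer that, uniformly as $\delta\to0$,
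\[
e^T\nabla^2\Psi_\delta(F(u))e\ge c\,\delta^{-1/(2N)}\bigl(\|B(u)e\|^2-o(1)\bigr).
\]
Finally, we sum over finitely many $\lambda$ whose squares span the quadratic forms. If $e$ is normal at $F(u)$, then the jet of $x\mapsto e^T(x-F(u))$ has no terms of degree below two. This function is thus a linear combination of the entries of the vectors $G_\lambda(u,\cdot)$. Hence, $e$ is in the span of the rows of the $B_\lambda(u)$, and $\sum_\lambda\|B_\lambda(u)e\|^2\ge c$ by compactness. This proves (P2).
\end{proof}

\subsection{A Generic Slab Estimate}
The construction above needs about $\binom{3k-1}k$ ambient dimensions. We now show that no other construction improves on this exponential rate. The first step is to bound the measure of the polynomials whose graphs stay in a thin set for a long time.

\begin{lemma}\label{lm:det}
Let $r,N,K\ge1$, and let $\mathcal Q$ be the space of polynomials of degree at most $N$ in $r$ variables. Put $m=\dim\mathcal Q$ and $\theta=N/(r+1)$. If the measurable set $S\subset[0,1]^r\times\R^K$ has fibers with $|S_z|\le\eta$, then, for all $h>0$,
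\begin{equation}\label{eq:det}
\bigl|\bigl\{q\in\mathcal Q^K:\ |\{z:q(z)\in S_z\}|\ge h\bigr\}\bigr|\le C\bigl(\eta\,h^{-1-K\theta}\bigr)^m ,
\end{equation}
where $C$ depends only on $r$, $N$, and $K$.
\end{lemma}
\begin{proof}
Let $V(z_1,\dots,z_m)=\det(z_l^\alpha)$ be the Vandermonde determinant of the monomial basis. For every measurable $H\subset[0,1]^r$, it holds that
\begin{equation}\label{eq:gressman}
\int_{H^m}|V|^K\ge c|H|^{m(1+K\theta)} .
\end{equation}
This is an instance of the nonconcentration inequalities of \cite{Gre19,Gre22}. For completeness, we give a short proof in the style of the determinant method \cite{BP89}.

By Jensen's inequality, we may take $K=1$ in \eqref{eq:gressman}. Let $|H|>0$, let $z_0,\dots,z_m$ be independent and uniform in $H$, and set $\bar V=\E|V(z_1,\dots,z_m)|$. Let $L_1,\dots,L_m$ be the Lagrange basis for $z_1,\dots,z_m$. With probability at least $1/(m+1)$, the omission of $z_0$ gives the largest of the $m+1$ determinants in absolute value. Then $|L_i(z_0)|\le1$ for all $i$. By Markov's inequality, we can therefore fix $z_1,\dots,z_m$ such that $0<|V|\le2(m+1)\bar V$ and such that
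\[
\hat H=\{z\in[0,1]^r:\max_i|L_i(z)|\le1\}\quad\text{satisfies}\quad|\hat H|\ge\frac{|H|}{2(m+1)} .
\]
We apply (T3) to the graph of $(L_i)_i$ over $\hat H$. By the area formula, one of the resulting maps $(\varphi,(L_i\circ\varphi)_i)$ satisfies $|\det\varphi'(u_0)|\ge c|H|$ at some point $u_0$.

The Taylor coefficients up to order $N$ of the $L_i\circ\varphi$ at $u_0$ form an $(m\times m)$ matrix with bounded entries. On Taylor polynomials, the composition with $\varphi$ is block triangular, and its diagonal blocks are the symmetric powers of $\varphi'(u_0)$. Since $\sum_{|\alpha|\le N}|\alpha|=rm\theta$, our matrix has a determinant of absolute value $|\det\varphi'(u_0)|^{m\theta}/|V|$. Hence, $\bar V\ge c|H|^{m\theta}$, which is \eqref{eq:gressman}.

Now put $H(q)=\{z:q(z)\in S_z\}$. The evaluation map $q\mapsto(q(z_l))_{l=1}^m$ on $\mathcal Q^K$ has the Jacobian $|V|^K$. Fubini's theorem gives $\int_{\mathcal Q^K}\int_{H(q)^m}|V|^K\le\eta^m$, and \eqref{eq:det} follows from \eqref{eq:gressman}.
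\end{proof}

For an integer $K\ge3$, we set
\begin{equation}\label{eq:m0}
J=\frac{K(K+1)}2,\qquad N=\Bigl\lfloor\Bigl(2-\frac5K\Bigr)(k-J)\Bigr\rfloor,\qquad m_K=\binom{N+k-J-1}{N},
\end{equation}
where we assume that $k\ge J+2$. Let $F_0$ be a chart of $M_0$ that is analytic near $[-2,2]^k$ and whose inverse is the restriction of an affine map. Rescaled graphs over tangent spaces are of this form. Hence, $M_0$ is covered by the images of $(0,1)^k$ under finitely many such charts.

\begin{proposition}\label{pr:slab}
Assume that $d\le m_K$. For almost every $P\in\mathcal P^d$, there is a constant $C$ such that all functions $f_{w,b}=w^T(P\circ F_0)-b$ with $\|w\|=1$ and $b\in\R$ satisfy
\begin{equation}\label{eq:genslab}
\int_{[0,1]^k}|\partial_1^2f_{w,b}|\,\one\{|f_{w,b}|\le\delta\}\dd s\le C\delta\qquad\text{for all }\delta>0 .
\end{equation}
\end{proposition}
\begin{proof}
The finite-dimensional space $\mathcal F=\{q\circ F_0:q\in\mathcal P\}$ contains all polynomials in $s$ of degree at most $2k$. We write $s=(t,z)$ with $z\in[0,1]^{k-1}$ and define for $f\in\mathcal F$
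\[
\tau_f(z)=\min_{|t|\le2}\bigl(|f(t,z)|+|\partial_tf(t,z)|\bigr),\qquad E_f(\epsilon)=\{z:\tau_f(z)\le\epsilon\}.
\]
Note that $|\tau_f-\tau_{\tilde f}|\le\|f-\tilde f\|_{C^1}$. We also fix $\beta=(K-5/4)/(2K-3)\in(1/2,1)$.

\emph{Step 1: Reduction to near-critical values.}
Let $g=f_{w,b}(\cdot,z)$, and let $L$ bound $|g''|$ and $|g'''|$ uniformly in $(w,b,z)$. At a simple zero $t_0\in[0,1]$ of $g$, put $g_1=|g'(t_0)|$, $g_2=|g''(t_0)|$, and $\tau=\tau_{f_{w,b}}(z)\le g_1$. We claim that
\begin{equation}\label{eq:glaeser}
g_2/g_1\le2\sqrt{L/\tau}.
\end{equation}
This is clear if $g_2^2\le4Lg_1$. Otherwise, $2g_1/g_2<g_2/(2L)\le1/2$, so that $|g''|\ge g_2/2$ within distance $2g_1/g_2$ of $t_0$. Then $g'$ has a zero $t_1$ within this distance, and $|g'|\le g_1$ between $t_0$ and $t_1$. Hence, $\tau\le|g(t_1)|\le2g_1^2/g_2$. Together with $g_2\le L$, this implies \eqref{eq:glaeser}.

By (T1), the number of simple zeros is uniformly bounded. Further, $g''=0$ almost everywhere on $\{g'=0\}$. The change of variables $y=g(t)$ and \eqref{eq:glaeser} thus bound the left-hand side of \eqref{eq:genslab} by
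\[
C\int_{-\delta}^\delta\int\tau_{f_{w,b+y}}(z)^{-1/2}\dd z\dd y .
\]
Since $\beta>1/2$, it suffices to show that
\begin{equation}\label{eq:goal}
|E_{f_{w,b}}(\epsilon)|\le C\epsilon^\beta\qquad\text{for all }w,\ b,\text{ and }0<\epsilon\le1 .
\end{equation}
Let $A\ge2$ be a large constant that is chosen in Step 2. We call $f\in\mathcal F$ \emph{$\epsilon$-singular} if
\begin{equation}\label{eq:singular}
|E_f(\epsilon)|>\max\bigl\{\epsilon^\beta,\ (4A)^{-\beta}|E_f(A\epsilon)|\bigr\}.
\end{equation}

\emph{Step 2: Structure of singular functions.}
For $0\le j\le J$, we split $z=(u,v)$ with $u\in[0,1]^j$ and write $\pi_jz=v$. Put
\[
\omega_j^f(v,y)=|\{u:\tau_{f-y}(u,v)\le\epsilon\}|,
\]
which is an indicator function for $j=0$. Let $G_j^f$ be the set of $v$ for which $\omega_j^f(v,\cdot)$ is not monotone on $[-(A-1)\epsilon,(A-1)\epsilon]$. These sets and the projections used below are definable in $\R_{\mathrm{an},\exp}$, and hence measurable. By (T2), it holds for all $f$ and $v$ that
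\begin{equation}\label{eq:thin}
|\{y\in\R:v\in G_j^{f+y}\}|\le CA\epsilon .
\end{equation}

By (T1), the set $\{t\in[-2,2]:|\partial_tf(t,z)|\le\epsilon\}$ has a bounded number of components. On each of them, $f(\cdot,z)$ varies by at most $4\epsilon$. Therefore, $|\{y:\tau_{f-y}(z)\le\epsilon\}|\le C_0\epsilon$, with $C_0$ independent of $A$. For $v\notin G_j^f$, monotonicity and Fubini's theorem give
\[
\omega_j^f(v,0)\le\frac1{(A-1)\epsilon}\int_{|y|\le(A-1)\epsilon}\omega_j^f(v,y)\dd y\le\frac{C_0}{A-1}\,|\{u:\tau_f(u,v)\le A\epsilon\}| .
\]
As $\beta<1$, we can fix $A$ such that $C_0(4A)^\beta/(A-1)\le1/(2J)$. If $f$ is $\epsilon$-singular, then integration over $v$ shows that $|E_f(\epsilon)\setminus\pi_j^{-1}G_j^f|\le|E_f(\epsilon)|/(2J)$. Consequently,
\[
E=E_f(\epsilon)\cap\bigcap_{j<J}\pi_j^{-1}G_j^f\quad\text{satisfies}\quad\epsilon^\beta/2\le|\pi_0E|\le\dots\le|\pi_JE|\le1 .
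\]
With $\ell=\epsilon^{\beta/J}/4$, there is thus some $j<J$ such that $|\pi_jE|\ge2\ell\,|\pi_{j+1}E|$. We write $v=(v_1,v')$ and define
\[
H_j^f=\bigl\{v':\ |\{v_1:(v_1,v')\in G_j^f\}|\ge\ell\bigr\}.
\]
Since $\pi_jE\subset G_j^f$, we have $|\pi_jE|\le\ell|\pi_{j+1}E|+|H_j^f|$. Hence, every $\epsilon$-singular $f$ satisfies
\begin{equation}\label{eq:structure}
|H_j^f|\ge\epsilon^\beta/4\qquad\text{for some }j<J .
\end{equation}

\emph{Step 3: Singular functions are rare.}
Fix $j<J$ and $f_0\in\mathcal F$. The variable $v'$ has $r=k-2-j\ge k-J-1$ entries. For this $r$ and the $N$ of \eqref{eq:m0}, the parameters in Lemma~\ref{lm:det} satisfy $m\ge m_K$ and $K\theta\le2K-5$. Here, $N\ge1$ because $m_K\ge d>1$. We consider
\[
f=f_0+\sum_{i=0}^{K-1}v_1^i\,q_i(v'),\qquad q\in\mathcal Q^K ,
\]
which belongs to $\mathcal F$ because $N+K-1\le2k$.

Whether $v\in G_j^f$ depends only on the restriction of $f$ to the slice on which $v$ is fixed. There, the perturbation is constant. In particular, $v'\in H_j^f$ if and only if $q(v')$ belongs to
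\[
S_{v'}=\bigl\{\xi\in\R^K:\ v'\in H_j^{f_0+\sum_i\xi_iv_1^i}\bigr\}.
\]
We first apply Lemma~\ref{lm:det} to scalar polynomials of degree $K-1$ in $v_1$, with the fibers \eqref{eq:thin} and $h=\ell$. This yields $|S_{v'}|\le C\epsilon^K\ell^{-J}\le C\epsilon^{K-\beta}$. Then, we apply it to $\mathcal Q^K$, with the fibers $S_{v'}$ and $h=\epsilon^\beta/4$. It follows that the set of $q$ with $|H_j^f|\ge\epsilon^\beta/4$ has measure at most
\[
C\epsilon^{m(K-2\beta-\beta K\theta)}\le C\epsilon^{m(K-\beta(2K-3))}\le C\epsilon^{5m_K/4},
\]
uniformly in $f_0$. By \eqref{eq:structure} and Fubini's theorem, the $\epsilon$-singular functions in any fixed ball of $\mathcal F$ have measure $O(\epsilon^{5m_K/4})$.

\emph{Step 4: Uniformity over hyperplanes.}
Let $P$ be uniform in an arbitrary centered Euclidean ball of $\mathcal P^d$. We may restrict $b$ to a bounded interval, outside of which $\tau_{f_{w,b}}>1$. By rotation invariance, the law of $w^TP$ does not depend on the unit vector $w$. Hence, the $f_{w,b}$ have uniformly bounded densities, supported in a fixed ball of $\mathcal F$.

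For $\epsilon_i=(4A)^{-i}$, choose a net of $O(\epsilon_i^{-d})$ pairs $(w,b)$, independent of $P$, that approximates each $f_{w,b}$ within $\epsilon_i$ in $C^1$. Since $d<5m_K/4$, Step 3 and the Borel--Cantelli lemma show that, almost surely, no function in the $i$th net is $2\epsilon_i$-singular once $i$ is large. For $f=f_{w,b}$ and its approximation $\tilde f$, we have $E_f(\epsilon_i)\subset E_{\tilde f}(2\epsilon_i)$ and $E_{\tilde f}(2A\epsilon_i)\subset E_f(\epsilon_{i-1})$. The failure of \eqref{eq:singular} for $\tilde f$ therefore gives
\[
\epsilon_i^{-\beta}|E_f(\epsilon_i)|\le\max\bigl\{2^\beta,\ \epsilon_{i-1}^{-\beta}|E_f(\epsilon_{i-1})|\bigr\}.
\]
An induction on $i$ proves \eqref{eq:goal}.
\end{proof}

\subsection{The Dimension Threshold}
\begin{theorem}\label{thm:generic}
Let $k\ge2$.
\begin{enumerate}
\item If $d\ge\binom{3k-1}k+k$, then a generic $M$ is efficient.
\item If $d\le m_K$ for some $K$ as in \eqref{eq:m0}, then a generic $M$ is deficient if it has a hidden point, and efficient otherwise.
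\end{enumerate}
For $K=\lceil k^{1/3}\rceil$ and $k\to\infty$, both bounds on $d$ are $(27/4)^{k+O(k^{2/3})}$.
\end{theorem}
\begin{proof}
The sets of pairs $(P,p)$ that occur below are definable, so that Fubini's theorem applies to them.

For i), let $m=\binom{3k-1}k$ be the dimension of the space of $(2k-1)$-jets, and fix $p\in M_0$. For $q\in M_0\setminus\{p\}$, map $g\in\mathcal P$ to the nonconstant part of its jet at $p$, together with $g(q)-g(p)$. This map is onto $\R^m$, because $((x-p)^T(q-p))^{2k}$ has a vanishing jet at $p$ and is nonzero at $q$. Applied to the components of $P$, it produces an $(m\times d)$ matrix that depends submersively on $P$. The matrices of rank below $m$ form finitely many manifolds of codimension at least $d-m+1>k$. By parametric transversality, for almost every $P$, the rank is $m$ for all $q\ne p$. This means that $P(p)$ is free. Hence, almost every point of a generic $M$ is free, and we conclude with Lemma~\ref{lm:free} and Proposition~\ref{pr:pin}.

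For ii), let $F=P\circ F_0$, where $F_0$ ranges over our finitely many charts. For fixed $s$ and almost every $P$, the vectors $\partial_1F(s),\dots,\partial_kF(s),\partial_1^2F(s)$ are linearly independent. For generic $M$, the field $e=\partial_1^2F$ is thus non-tangent almost everywhere. If the open set of hidden points is nonempty, then it contains a point where $e$ is non-tangent. Since $w^Te=\partial_1^2f_{w,b}$, Proposition~\ref{pr:slab} gives \eqref{eq:slab}, and $M$ is deficient.

To treat the case without hidden points, fix $p\in M_0$. Let $\mathcal O_1$ consist of the $P\in\mathcal O$ for which $P(p)$ is not hidden, and $\mathcal O_2$ of those for which it is regularly exposed. The set $\mathcal O_2$ is open, as the normal space at $P(p)$ depends continuously on $P$ and unique nondegenerate maxima are stable. It is dense in $\mathcal O_1$: if $w\ne0$ and $w^TP$ is maximal on $M_0$ at $p$, then $P-\epsilon\|\cdot-p\|^2w\in\mathcal O_2$ for small $\epsilon>0$. Thus, $\mathcal O_1\setminus\mathcal O_2$ lies in the boundary of $\mathcal O_2$, which has measure zero by (T1). For generic $M$ without hidden points, almost every point is therefore regularly exposed. Lemma~\ref{lm:morse} and Proposition~\ref{pr:pin} give efficiency.

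Finally, $K=\lceil k^{1/3}\rceil$ leads to $J=O(k^{2/3})$ and $N=2k-O(k^{2/3})$. The last claim follows from Stirling's formula.
\end{proof}

\begin{remark}
Hidden points persist under small perturbations. For instance, every manifold that passes through the vertices and the barycenter of a $d$-simplex has one. For generic manifolds with a hidden point, the critical intrinsic dimension is
\[
k=(1+o(1))\frac{\log d}{\log(27/4)} .
\]
For images of size $(512\times512)$, Theorem~\ref{thm:generic} gives efficiency for $k\le7$. With $K=4$, it gives deficiency for $k\ge23$, since $\binom{21}9>512^2$. For comparison, estimates of the intrinsic dimension of ImageNet range from $26$ to $43$ \cite{PZAGG21}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We studied when certified ridge regularizers attain the small-noise Bayes risk on a manifold. The answer is tightness for surfaces in $\R^3$, and a logarithmic bound on the intrinsic dimension for generic manifolds with a hidden point. Where optimality fails, no number of filters restores it. By Remark~\ref{rk:uncertified}, the loss comes from the certificate rather than from the ridge form or the convexity of the energy. The construction in Proposition~\ref{pr:slack} shows that one auxiliary optimization variable removes the loss in principle, although it may need very many filters.

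Our proofs do not determine the size of the gap on a deficient manifold, and we do not claim that they account for the numerical gap on natural images. It also remains open whether the positive results extend to convolutional filters with a shared even profile, for priors with the corresponding symmetries.

\end{document}
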